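# CERTIFYING ROBUSTNESS AGAINST UNIVERSAL PERTURBATIONS BEYOND THE BATCH WORST CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples are needed to certify the population accuracy of a neural network under a universal perturbation (UP). The theorem of Zeng et al. (2023), also used by later relational verifiers, subtracts a sampling penalty from the worst-case accuracy on a batch. In high dimension, one perturbation can fool the whole batch while barely affecting the population, and the certificate is then vacuous even with an exact verifier. We strengthen the theorem with a second certificate, which is valid for every data distribution and is computed in polynomial time by semidefinite programming. Suppose that the linear bounds of a network on $d$ inputs withstand UPs $\alpha$ times the target radius up to a failure rate $\beta$, and that their coefficients have coherence $\rho$. Our certificate then needs $\tilde O(\sqrt d/\alpha+d/\alpha^4+(\beta+\rho)d/\alpha^2)$ samples, whereas any certificate bounded by the batch worst case needs $\tilde\Omega(d/\alpha^2)$. We prove that our sample size is optimal among all valid certifiers, up to a factor $d^{o(1)}$.

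## 1 INTRODUCTION

A universal perturbation is a single vector that is added to every input of a classifier (Moosavi-Dezfooli et al., 2017). A guarantee against it must cover the whole data distribution, although a verifier sees only finitely many inputs.

Zeng et al. (2023) obtained such a guarantee in two steps. They lower bound the worst-case accuracy on a batch by a Mixed Integer Linear Program (MILP). Their Theorem 2 then shows that this value, less a penalty of order $n^{-1/2}$, bounds the population accuracy. Subsequent verifiers have sharpened the first step. However, an adversary with $d$ free coordinates can overfit a small batch, and no improvement of the first step removes this loss. We therefore ask:

*Can a batch certify more population robustness than the batch itself has, without any assumption being needed for the certificate to be valid?*

We show that it can. A perturbation that fools much of the population forces the gradients of *different* samples to be correlated. The absence of such correlations can be established well before the adversary stops overfitting.

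Our contributions are the following:

- We give a population bound that is never below that of Zeng et al., at the same confidence and from the same linear bounds. Its new part is computed by a semidefinite program (SDP) (Theorem 1).
- We bound the loss of the new certificate. For small $\beta$ and $\rho$, the slack in radius needed with $n$ samples falls from $(d/n)^{1/2}$ to $\max\{(d/n)^{1/4},\sqrt d/n\}$, up to logarithms (Theorem 2).
- We prove that no batch verifier can match this through the earlier theorem, and that every term in our sample size is necessary (Theorem 3).

## 2 BACKGROUND AND RELATED WORK

**Certification Against UPs** Zeng et al. (2023) build their MILP on linear relaxation bounds (Xu et al., 2020). RaVeN (Banerjee et al., 2024), RACoon (Banerjee & Singh, 2024) and RABBit (Suresh et al., 2024) track dependencies between executions or add branching. Xu & Singh (2024) average certificates over small batches. Each of these returns a lower bound on the worst-case accuracy of the observed samples, so Theorem 3(a) applies to all of them.

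**Testing with Few Samples** Off-diagonal inner products are a classical tool for testing with fewer samples than learning requires (Chen & Qin, 2010; Kong & Valiant, 2018). The closest technique to ours is the robust mean tester of Canonne et al. (2023), which examines sums over subsets of samples. Its uncorrupted samples are Gaussian, while our certificate must be valid for arbitrary distributions. Asking for validity everywhere and success on a class follows testable learning (Rubinfeld & Vasilyan, 2023). Our terms in $\beta$ and $\rho$ resemble the price of tolerance found by Canonne et al. (2022). Without a margin gap, distribution-free halfspace testing is as hard as learning (Chen et al., 2026).

**Proof Techniques** Lemma 2 is a quantitative form of Nikishin–Maurey factorization (Maurey, 1974), which we prove directly. Our lower bounds use the birthday argument, Ingster's $\chi^2$ method, and moment matching (Valiant & Valiant, 2011; Wu & Yang, 2019). Blais et al. (2021) previously used support-size lower bounds for halfspace testing.

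## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Let $f:\mathbb R^d\to\mathbb R^K$ be a continuous classifier and let $\Delta=\{\delta:\|\delta\|_\infty\le\epsilon\}$. We observe $n$ independent samples $z=(x,y)$ from $\mathbb P$. A fixed measurable procedure maps each $z$ to affine functions $a_j\cdot\delta+b_j$, $j=1,\dots,K-1$, that lower bound its $K-1$ class margins for $\delta\in\Delta$. We call the classifier, the procedure and the distribution together an *instance*.

Let $U(\delta)$ be the probability that all true margins at $x+\delta$ are positive, and let
$$V(\delta)=\mathbb P\big(\min_j\{a_j\cdot\delta+b_j\}>0\big).$$
Their batch versions are $\hat U$ and $\hat V$. On $\Delta$ we have $V\le U$ and $\hat V\le\hat U$. The computable bound in Theorem 2 of Zeng et al. (2023) states that, with probability at least $1-\xi$,
$$\min_\Delta U\ \ge\ \min_\Delta\hat V-t^*,\qquad\text{where }(1+4t^*)\ln(1+4t^*)-4t^*=\tfrac4n\ln\tfrac1\xi. \tag{1}$$

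Put $v_j=-\epsilon a_j/b_j$ if all of $b_1,\dots,b_{K-1}$ are positive, and $v_j=0$ otherwise. For $u\in[-1,1]^d$,
$$U(\epsilon u)\ \ge\ V(0)-\sum_j\mathbb P(v_j\cdot u\ge1). \tag{2}$$
We bound each summand separately and write $v=v_j$. Unmarked norms are Euclidean or operator norms.

### 3.2 FILTERING AND RESCALING THE LINEAR BOUNDS

Let $L=\lceil\ln(300Knd^3/\xi)\rceil$ and $m=\lfloor n/(161L)\rfloor$. From the batch, take a pilot set of $m$ samples and $80L$ blocks of $2m$ samples, all disjoint.

Let $\sigma$ and $\rho$ range over the powers of two in $[d^{-1/2},1]$. Set $\bar v=v$ if $\|v\|\le\sigma$ and $\|v\|_\infty\le\rho\sigma$. Otherwise set $\bar v=0$ and call the sample *discarded*. Let $N_{\rm out}$ be the number of discarded samples in the batch. Define
$$D_k=\frac1d+\frac1{m\sigma^2}\sum_{i\in\text{pilot}}\bar v_{ik}^2,\qquad R=\sigma^2d+m,\qquad \tau_k=16L(\sqrt m+\rho\sqrt d)\sqrt{D_k}.$$
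With $D=\mathrm{diag}(D_k)$, rescale each sample to $g=(RD)^{-1/2}\bar v$. Then $\operatorname{tr}D\le2$ and $\|g\|\le1$.

### 3.3 AN SDP FORMULATION TO LOWER BOUND THE POPULATION ACCURACY

For a block $g_1,\dots,g_{2m}$, let
$$T=\max_{s,W}\ \sum_{i=1}^{2m}\min\Big\{6L,\ 2\langle s_i,W^\top g_i\rangle-\|g_i\|^2\|s_i\|^2\Big\}-\|W\|_F^2. \tag{3}$$
Here $s_i\in\mathbb R^{d+2m}$ has norm at most $1$, and row $k$ of $W\in\mathbb R^{d\times(d+2m)}$ has norm at most $2\tau_k$. The objective is concave and piecewise linear in the Gram matrix of these vectors, so (3) is an SDP. A number in $[T,T+1]$ can be found in polynomial time and may replace $T$ throughout.

If the $g_i$ are orthogonal, Bessel's inequality gives $T=0$, however easy the block is to attack. Thus $T$ measures only what samples have in common. The cap $6L$ limits the influence of a few vulnerable samples, and the row constraints limit that of a few coordinates.

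Let $\bar T$ be the $4L$-th largest of the $80L$ block values. Define
$$\hat p_j=\min_{\sigma,\rho}\left\{\frac{2(N_{\rm out}+L)}n+\frac{\sqrt{8R(4\bar T+10^4)}}m\right\},\qquad \hat r=\min\Big\{1,\ \sqrt{\tfrac L{2n}}+\sum_j\hat p_j\Big\}. \tag{4}$$
If $m=0$, set $\hat r=1$.

**Theorem 1** (Validity). *Let $0<\xi\le1/2$, and let $\hat A$ be any statistic with $\hat A\le\min_\Delta\hat U$, such as the MILP value $\min_\Delta\hat V$. For every instance,*
$$\mathbb P^n\Big(\min_\Delta U\ \ge\ \max\big\{\hat A-t^*,\ \hat V(0)-\hat r\big\}\Big)\ \ge\ 1-\xi.$$

The proof is in Appendix A.1. The first entry of the maximum recovers (1), including its use with any stronger verifier. The second entry is new and requires no integer programming.

## 4 GENERALIZATION FROM SMALL BATCHES

We next ask when $\hat r$ is small. The following conditions affect only tightness, and the algorithm is not told their parameters.

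**Definition 1.** *The **flip rate** of the linear bounds at radius $r$ is*
$$F(r)=\sup_{\|\delta\|_\infty\le r}\mathbb P\big(\min_jb_j>0,\ \min_j\{a_j\cdot\delta+b_j\}\le0\big).$$
*For $1\le\alpha\le\sqrt d$, $0<\beta\le1$ and $d^{-1/2}\le\rho\le1$, an instance is **$(\alpha,\beta,\rho)$-regular** if*
$$F(\alpha\epsilon)\le\beta\qquad\text{and}\qquad\mathbb P(\exists j:\|a_j\|_\infty>\rho\|a_j\|)\le\beta.$$

The affine functions here are still those computed at radius $\epsilon$. The coherence $\rho$ is small when no single coordinate dominates a coefficient vector, and $\rho=1$ imposes no restriction.

**Theorem 2** (Tightness). *There is an absolute constant $C$ with the following property. Let $\kappa=1+d/(\alpha^2n)$. On every $(\alpha,\beta,\rho)$-regular instance, with probability at least $1-\xi$,*
$$\hat r\ \le\ CKL\left(\sqrt{\kappa\Big(\beta+\rho+\frac1n\Big)}+\Big(\frac{\kappa}{\alpha^2}\Big)^{1/4}\right). \tag{5}$$
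*If the flip rate over the Euclidean ball $\|\delta\|\le\alpha\epsilon\sqrt d$ is at most $\beta$, then (5) holds with $\rho$ deleted and with no coherence condition.*

The proof is in Appendix A.2. The ratio $d/(\alpha^2n)$ measures how much an adversary can overfit the batch. Bound (1) can be vacuous once this ratio exceeds a logarithm. Bound (5) can stay small when the ratio is a power of $d$.

## 5 OPTIMALITY

Take $K=2$, $d$ sufficiently large and $\beta\ge1/d$. Let $\mathcal P$ be the class of $(\alpha,\beta,\rho)$-regular instances with $V(0)=1$. These have $\min_\Delta U\ge1-\beta$.

A certifier may know the network and all parameters, and may use unlimited computation. It is *valid* if, on every instance, its output is at most $\min_\Delta U$ with probability at least $0.9$. It *succeeds* if, on every instance in $\mathcal P$, its output is at least $3/4$ with probability at least $0.9$. Put
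$$N_*=\frac{\sqrt d}\alpha+\frac d{\alpha^4}+\frac{(\beta+\rho)d}{\alpha^2}.$$

**Theorem 3** (Sample complexity).

*(a) There is an instance in $\mathcal P$ on which $\min_\Delta\hat U=0$ with probability at least $1-1/d$ whenever $n\le d/(32\alpha^2\ln d)$.*

*(b) If $\beta,\rho,1/\alpha\le(\ln d)^{-3}$, then $\hat V(0)-\hat r$ with $\xi=0.1$ is valid and succeeds with $n=\lceil N_*\ln^5d\rceil$.*

*(c) Every valid certifier that succeeds has $n\ge N_*d^{-o(1)}$, uniformly in $\alpha,\beta,\rho$.*

*Parts (a) and (c) hold for ReLU networks with one hidden layer and exact linear bounds.*

The proof is in Appendix A.3.

**Comparison with batch verification** For $\alpha\ge d^{1/6}$ and $\beta,\rho\le\alpha/\sqrt d$ in the range of (b), the saving over (a) is quadratic. For example, $\alpha=d^{1/6}$ and $\beta=\rho=d^{-1/3}$ give $\tilde O(d^{1/3})$ samples in place of $\tilde\Omega(d^{2/3})$. On the instance in (a), we then certify accuracy $1-o(1)$ from a batch whose own worst-case accuracy is zero.

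**Role of the conditions** If either $\beta$ or $\rho$ is a constant, part (c) shows that $d^{1-o(1)}/\alpha^2$ samples are necessary. Neither condition can therefore be dropped while keeping a polynomial saving.

## 6 CONCLUSION

We have shown that the worst-case accuracy on a batch does not limit what the batch can certify. An SDP over the usual linear bounds gives a distribution-free certificate whose sample size is optimal up to $d^{o(1)}$. Our results are theoretical: the constants are large and we report no experiments. We have not optimized the dependence on $K$, and the certificate inherits any looseness of the linear bounds.

## A PROOFS

We use the following standard bounds. Each inequality fails with probability at most $e^{-L}$.

- **Chernoff.** A sum $Z$ of independent variables in $[0,b]$ satisfies $Z\ge\frac58\mathbb EZ-bL$ and $Z\le2\mathbb EZ+bL$.
- **Bernstein.** A sum of independent centered variables in $[-b,b]$ with total variance at most $\nu$ is at most $\sqrt{2\nu L}+2bL/3$.

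### A.1 PROOF OF THEOREM 1

Fix $j,\sigma,\rho$. By Chernoff, except with probability $de^{-L}$ over the pilot set, $m\mathbb E\bar v_k^2\le2m\sigma^2D_k+2\rho^2\sigma^2L$ for all $k$. Since $R\ge\sigma^2d$ and $D_k\ge1/d$, a fresh sample then satisfies
$$\|g\|\le1,\qquad|g_k|\le\frac{\tau_k}{16L},\qquad m\mathbb Eg_k^2\le\frac{\tau_k^2}{128L}. \tag{6}$$
Note also that $L\ge7$ and $(2d+m)e^{-L}\le0.01$.

**Lemma 1.** *Assume (6). Let $\mathcal E$ be an event determined by $g$, of probability $p$, and let $10^4\le h\le mp/8$. Suppose that some $w$ satisfies $|w_k|\le\tau_k$ for all $k$, $\|w\|^2\le h$, and $g\cdot w\ge2h/(mp)$ on $\mathcal E$. Then $\mathbb P(T\ge h/4)\ge1/10$.*

*Proof.* We choose two weight functions by minimization. Both minima exist by weak-$*$ compactness, because each objective is a continuous function of finitely many integrals of the weight.

**Step 1: controlling squared correlations.** Among functions $0\le\psi(g)\le\mathbb 1_{\mathcal E}$, minimize
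$$\|S\|_F^2-2m\mathbb E\psi,\qquad S=m\mathbb E[\psi gg^\top].$$
First-order optimality gives, almost surely, $g^\top Sg\le1$ where $\psi>0$, and $g^\top Sg\ge1$ where $\psi<\mathbb 1_{\mathcal E}$. Hence
$$Y:=m\mathbb E\big[\mathbb 1_{\mathcal E}\min\{1,g^\top Sg\}\big]=\|S\|_F^2+m(p-\mathbb E\psi).$$

Suppose $Y\ge h$. Write $\psi_i=\psi(g_i)$ and
$$G=\sum_{l>m}\mathbb 1_{\mathcal E}(g_l)\min\Big\{1,\sum_{i\le m}\psi_i(g_l\cdot g_i)^2\Big\}.$$
For independent $X_i\in[0,1]$,
$$\mathbb E\min\{1,\textstyle\sum X_i\}\ge1-\prod(1-\mathbb EX_i)\ge0.63\min\{1,\sum\mathbb EX_i\}.$$
Thus $\mathbb EG\ge0.63Y$. Splitting $\mathbb 1_{\mathcal E}=\psi+(\mathbb 1_{\mathcal E}-\psi)$ gives
$$\mathbb E[G\mid g_1,\dots,g_m]\le\sum_{i\le m}\psi_ig_i^\top Sg_i+m(p-\mathbb E\psi).$$
The right side has mean $Y$. Its random summands lie in $[0,1]$, so its variance is at most $Y$. The conditional variance of $G$ is at most its conditional mean. Therefore $\mathbb EG^2\le Y^2+2Y$, and the Paley–Zygmund inequality gives $\mathbb P(G\ge Y/4)\ge0.14$.

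For $i\le m$, let column $i$ of $W$ be $\sqrt{\psi_i}g_i$ and let $s_i=\sqrt{\psi_i}\mathbf e_i$. The other columns are zero. By (6) and Chernoff, $W$ is feasible except with probability $de^{-L}$. The first $m$ terms in (3) sum to $\|W\|_F^2$. For $l>m$, take $s_l=W^\top g_l/\max\{1,\|W^\top g_l\|\}$, which makes term $l$ at least $\min\{1,\|W^\top g_l\|^2\}$. So $T\ge G\ge h/4$ with probability at least $0.13$.

We may now assume $Y<h$. Then $\|S\|_F^2\le h$ and $\mathbb E\psi\ge7p/8$.

**Step 2: controlling the mean.** Define
$$H(\mu)=\max_{|w'_k|\le\tau_k}\{2w'\cdot\mu-\|w'\|^2\}.$$
The maximizer $\bar w$ is $\mu$ clipped to the box, and $\nabla H=2\bar w$. With $\eta=\mu-\bar w$,
$$H(\mu)=\|\mu\|^2-\|\eta\|^2=\|\bar w\|^2+2\sum_k\tau_k|\eta_k|. \tag{7}$$
Among $0\le\phi\le\psi$, minimize $H(\mu)-2m\mathbb E\phi$ with $\mu=m\mathbb E[\phi g]$. Write $H$ for the resulting $H(\mu)$. Almost surely, $g\cdot\bar w\le1$ where $\phi>0$, and $g\cdot\bar w\ge1$ where $\phi<\psi$.

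Suppose $H<h$. If $\mathbb E\phi\ge p/2$, then $H\ge2w\cdot\mu-\|w\|^2\ge h$, a contradiction. Hence $\mathbb P(g\cdot\bar w\ge1)\ge\mathbb E(\psi-\phi)\ge3p/8$. The number of such samples in a block is binomial with mean at least $6h$, so it is at least $2h$ with probability at least $1/2$. Let the first column of $W$ be $\bar w$ and the others zero. Take $s_i=\mathbf e_1$ on those samples and $s_i=0$ elsewhere. This gives $T\ge2h-\|\bar w\|^2\ge h$.

**Step 3: the case $H\ge h$.** For $i\le m$, put $y_i=\phi(g_i)g_i$ and $\zeta_i=y_i-\mu/m$. Let $\zeta=\sum_i\zeta_i$ and $Z=\sum_{i\ne l}\zeta_i\cdot\zeta_l$. Let the first column of $W$ be $\bar w+\zeta$ and the others zero. Take $s_i=\phi(g_i)\mathbf e_1$ for $i\le m$ and $s_i=0$ otherwise. Except with probability $(2d+m)e^{-L}$, the following two statements hold.

- For all $k$, $|\zeta_k|\le\tau_k/4$, by (6) and Bernstein. So $W$ is feasible.
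- For all $i\le m$ with $\phi(g_i)>0$, we have $\sum_{l\ne i}g_i\cdot\zeta_l\le2L$. This is Bernstein given $g_i$: the terms lie in $[-2,2]$ and have total variance at most $g_i^\top Sg_i\le1$. So $g_i\cdot(\bar w+\zeta)\le3+2L$, and no cap in (3) is exceeded.

The objective then equals
$$\sum_{i\ne l}y_i\cdot y_l-\|\eta\|^2=\Big(1-\frac1m\Big)\big(H+2\bar w\cdot\zeta+2\eta\cdot\zeta\big)-\frac{\|\eta\|^2}m+Z.$$
By (7), $|2\eta\cdot\zeta|\le H/4$. Since $|\eta_k|\le|\mu_k|\le m\tau_k/16$, we also have $\|\eta\|^2/m\le H/32$. Moreover $\operatorname{Cov}(y_i)\preceq S/m$, so
$$\mathbb E(\bar w\cdot\zeta)^2\le\bar w^\top S\bar w\le H^{3/2},\qquad\mathbb EZ^2\le2\|S\|_F^2\le2H.$$
By Chebyshev, $|2\bar w\cdot\zeta|\le H/3$ and $|Z|\le H/10$, except with probability $36/\sqrt H+200/H\le0.38$. As $m\ge8h$, the objective is at least $H/4$ with probability at least $0.6$. ∎

*Proof of Theorem 1.* By Fatou's lemma $U$ is lower semicontinuous, so it has a minimizer $\epsilon u^*$ on $\Delta$. Fix $j,\sigma,\rho$ and a pilot set for which (6) holds. Put
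$$\mathcal E=\{\bar v\cdot u^*\ge1\},\qquad p=\mathbb P(\mathcal E),\qquad h=\frac{m^2p^2}{8R},\qquad w=\frac{mp}{4\sqrt R}D^{1/2}u^*.$$
If $h\ge10^4$, the hypotheses of Lemma 1 follow from $R\ge m$ and $\operatorname{tr}D\le2$. The expected number of blocks with $T\ge h/4$ is then at least $8L$. By Chernoff, $\bar T\ge h/4$ except with probability $e^{-L}$. In either case $h\le4\bar T+10^4$, which bounds $p$ by the second term in the definition of $\hat p_j$. Chernoff bounds the probability of being discarded by the first term.

Hoeffding's inequality gives $V(0)\ge\hat V(0)-\sqrt{L/(2n)}$ except with probability $e^{-L}$. There are at most $(K-1)d^2$ triples $(j,\sigma,\rho)$. So (2) yields $\min_\Delta U\ge\hat V(0)-\hat r$, except with probability $3Kd^3e^{-L}\le\xi/(100n)$.

It remains to show that the first entry leaves this much probability unused. By Hoeffding's inequality at $\epsilon u^*$, it fails with probability at most $e^{-2nt^{*2}}$. Let $x=4t^*$ and $q(x)=x^2/2-(1+x)\ln(1+x)+x$. We have $q(0)=q'(0)=0$ and $q''(x)=x/(1+x)$, so $q(x)\ge\min\{x,1\}^3/12$. From $q\ge0$ and $\xi\le1/2$ we get $x^2\ge1/n$. Hence
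$$2nt^{*2}-\ln\tfrac1\xi=\tfrac n4q(x)\ge\tfrac1{48n},$$
and $e^{-2nt^{*2}}\le\xi-\xi/(100n)$. ∎

### A.2 PROOF OF THEOREM 2

Throughout, $C$ denotes absolute constants. If $\alpha<136$ or $m=0$, then (5) follows from $\hat r\le1$. Otherwise choose the grid value $\sigma\in[68/\alpha,136/\alpha)$ and round $\rho$ up to the grid. In the Euclidean case use the grid value $\rho=1$.

**Lemma 2.** *If $F(\alpha\epsilon)\le\beta$, then $\mathbb P(\|v\|\ge\sigma)\le4\beta$, and there are a weight $\omega(v)\in[0,1]$ and a diagonal matrix $Q$ with*
$$\mathbb E(1-\omega)\le5\beta,\qquad\mathbb E[\omega\bar v\bar v^\top]\preceq Q,\qquad\operatorname{tr}Q\le5\sigma^2.$$
*In the Euclidean case one can take $Q=5\sigma^2I/d$.*

*Proof.* We know that $\mathbb P(|v\cdot u|\ge1/\alpha)\le2\beta$ for all $u\in[-1,1]^d$. Let $\mathcal X=\{X\succeq0:X_{kk}\le1\text{ for all }k\}$. We first show that
$$\mathbb P(v^\top Xv\ge\sigma^2)\le4\beta\qquad\text{for all }X\in\mathcal X. \tag{8}$$
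Suppose this event has positive probability, and let $\mathbb E'$ denote expectation conditioned on it. Choose $Y\in X+I+\mathcal X$ to maximize $\mathbb E'\ln(v^\top Yv/\|v\|^2)$, whose integrand is bounded. First-order optimality implies
$$\mathbb E'\frac{v^\top Zv}{v^\top Yv}\le1\qquad\text{for all }Z\in\mathcal X. \tag{9}$$

Draw $\gamma\sim N(0,Y)$ independently, and let $\bar\gamma$ be $\gamma$ clipped to $[-17,17]^d$. Since $|\gamma_k-\bar\gamma_k|\le\gamma_k^2/68$ and $Y_{kk}\le3$, the second-moment matrix of $\gamma-\bar\gamma$ lies in $(27/68^2)\mathcal X$. By (9) and Markov's inequality, $|v\cdot(\gamma-\bar\gamma)|\ge\frac14\sqrt{v^\top Yv}$ has conditional probability below $0.1$. The event $|v\cdot\gamma|\ge\frac12\sqrt{v^\top Yv}$ has conditional probability above $0.6$. So some realization $u=\bar\gamma/17$ has $|v\cdot u|\ge\sigma/68\ge1/\alpha$ with conditional probability at least $1/2$. This proves (8), and $X=I$ gives the first claim.

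By the minimax theorem and (8),
$$\min_{0\le\omega\le1}\max_{X\in\mathcal X}\mathbb E\Big[1-\omega+\frac\beta{\sigma^2}\omega\,\bar v^\top X\bar v\Big]=\max_{X\in\mathcal X}\mathbb E\min\Big\{1,\frac\beta{\sigma^2}\bar v^\top X\bar v\Big\}\le5\beta.$$
A minimizer has $\mathbb E(1-\omega)\le5\beta$ and $\max_{X\in\mathcal X}\langle\mathbb E[\omega\bar v\bar v^\top],X\rangle\le5\sigma^2$. The dual of this last SDP provides $Q$.

In the Euclidean case take $\mathcal X=\{X\succeq0:\operatorname{tr}X\le d\}$. Then (8) follows from $u=\gamma/4$ with $\gamma\sim N(0,X)$, because $\|u\|\le\sqrt d$ with probability at least $15/16$. The same minimax argument now bounds the operator norm of $\mathbb E[\omega\bar v\bar v^\top]$ by $5\sigma^2/d$. ∎

**Lemma 3.** *Let $q_1,\dots,q_N$ be bounded i.i.d. vectors with $\mathbb Eqq^\top=\Omega$. Then*
$$\mathbb E\max_{\|s_i\|\le1}\sum_{i\ne l}\langle s_i,s_l\rangle\,q_i\cdot q_l\ \le\ C\big(N^2\|\Omega\|+N^{3/2}\|\Omega\|_F\big).$$

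*Proof.* Let $M$ be the Gram matrix with its diagonal set to zero. By Grothendieck's inequality the maximum is at most $2\|M\|_{\infty\to1}$. For a uniformly random subset $I$, we have $M=4\mathbb E_IM_{I\times I^c}$, where entries outside $I\times I^c$ are set to zero. So it suffices to bound
$$\mathbb E\max_y\sum_l|q'_l\cdot y|,$$
where the $q'_l$ are independent copies and $y$ ranges over the signed sums $\sum_i\pm q_i$.

Given the $q_i$, symmetrization and contraction with independent signs $\varepsilon_l$ bound this by
$$N\max_y\|\Omega^{1/2}y\|+2\sum_i\mathbb E\Big|q_i\cdot\sum_l\varepsilon_lq'_l\Big|\ \le\ N\max_y\|\Omega^{1/2}y\|+2\sqrt N\sum_i\|\Omega^{1/2}q_i\|.$$
We have $\mathbb E\|\Omega^{1/2}q\|^2=\|\Omega\|_F^2$. Also $\max_y\|\Omega^{1/2}y\|=\max_{\|\theta\|=1}\sum_i|\theta\cdot\Omega^{1/2}q_i|$. A second symmetrization and contraction bounds its mean by $N\|\Omega\|+2\sqrt N\|\Omega\|_F$. ∎

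*Proof of Theorem 2.* Condition on a pilot set for which (6) holds. Put $\tilde Q=Q(RD)^{-1}$ and $\Sigma=\mathbb E[\omega gg^\top]\preceq\tilde Q$. Then
$$\sum_k\tilde Q_{kk}\tau_k^2\le\Theta:=\frac{1280L^2\sigma^2(\sqrt m+\rho\sqrt d)^2}R,\qquad\|\Sigma\|_F^2\le\langle\tilde Q,\Sigma\rangle\le\frac\Theta m.$$

Mark each sample independently with probability $\omega$. The unmarked terms in (3) contribute at most $60Lm\beta$ in expectation. For $t\ge0$, every feasible $W$ satisfies
$$-\|W\|_F^2\le4t\Theta-\operatorname{tr}W^\top(I+t\tilde Q)W.$$
Let $q_i=(I+t\tilde Q)^{-1/2}g_i$ for marked samples and $q_i=0$ otherwise. Drop the caps on the marked terms and maximize over unconstrained $W$. This produces $\sum_{i,l}\langle s_i,s_l\rangle q_i\cdot q_l$. Its diagonal is absorbed by the terms $-\|g_i\|^2\|s_i\|^2$, because $\|q_i\|\le\|g_i\|$. Lemma 3 gives
$$\mathbb ET\le60Lm\beta+4t\Theta+C\big(m^2\|\Omega\|+m^{3/2}\|\Omega\|_F\big).$$
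Here $\|\Omega\|\le1/t$ and $\|\Omega\|_F\le\|\Sigma\|_F$. Taking $t=m/\sqrt\Theta$ gives $\mathbb ET\le Cm(L\beta+\sqrt\Theta)$. Since $\sigma\sqrt d\le\sqrt R$,
$$\frac R{m^2}\mathbb ET\le CL\Big(\frac Rm(\beta+\rho)+\sigma\sqrt{\frac Rm}\Big). \tag{10}$$
In the Euclidean case take $t=0$. Then $\|\Omega\|\le5\sigma^2/R$ and $\operatorname{tr}\Omega\le1$, so $\|\Omega\|_F^2\le5\sigma^2/R$. This gives (10) without $\rho$.

Since $T\ge0$, each block exceeds $80\mathbb ET$ with probability at most $1/80$. By Chernoff at most $3L$ blocks do so, and hence $\bar T\le80\mathbb ET$. By Lemma 2 a sample is discarded with probability at most $5\beta$, so Chernoff gives $N_{\rm out}\le10\beta n+L$. These events and (6) hold for all $j$, except with probability $K(d+2)e^{-L}\le\xi$. Substituting $m\ge n/(322L)$ and $R/m\le CL\kappa$ into (4) and (10) proves (5). ∎

### A.3 PROOF OF THEOREM 3

For (b), we have $L=O(\ln d)$ and $\hat V(0)=1$, and the right side of (5) is $o(1)$. So (b) follows from Theorems 1 and 2.

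**Realizing distributions by a network.** Given a finite set of slopes $c$, choose well separated points $x_c$ and a continuous piecewise linear function $\chi$ with $\chi(x_c+s)=cs$ for $|s|\le2\alpha\epsilon$. The margin $1-\epsilon^{-1}\sum_k\chi(x_k)$ is computed by a ReLU network with one hidden layer. At the input $(x_{v_1},\dots,x_{v_d})+\delta$ it equals $1-v\cdot\delta/\epsilon$ whenever $\|\delta\|_\infty\le\alpha\epsilon$. It therefore suffices to specify laws of $v$ whose entries lie in a common finite set.

**Proof of (a).** Let $\bar\alpha=2\alpha\sqrt{\ln d}$ and $v=s/(\bar\alpha\sqrt d)$ with $s\in\{\pm1\}^d$. Let $P_0$ be the law for uniform $s$. Its coherence is $d^{-1/2}$, and Hoeffding's inequality gives $F(\alpha\epsilon)\le d^{-2}$. So $P_0\in\mathcal P$.

Take $N\le d/(8\bar\alpha^2)$ independent uniform sign vectors and let $u=\operatorname{sign}(\sum_is_i)$. Each $s_i\cdot u$ is a sum of $d$ independent terms in $[-1,1]$. By symmetry and Khintchine's inequality, its mean is at least $d/\sqrt{2N}\ge2\bar\alpha\sqrt d$. So $v_i\cdot u<1$ has probability at most $e^{-\bar\alpha^2/2}\le d^{-2}$. A union bound shows that $\epsilon u$ fools all $N$ samples with probability at least $1-1/d$. ∎

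**Proof of (c).** We construct a *robust prior*, which yields a member of $\mathcal P$ with probability at least $0.9$, and a *vulnerable prior*, which yields $\min_\Delta U<3/4$ with probability at least $0.9$. A valid, successful certifier outputs at least $3/4$ with probability at least $0.81$ under the first and at most $0.19$ under the second. It cannot exist if the two laws of the batch are within total variation distance $1/2$.

We treat the four terms of $N_*$ separately. A certifier can ignore samples, so it suffices to rule out the largest $n$ below each threshold. Thresholds of order $\ln d$ or less are absorbed in $d^{o(1)}$, so we assume $n\ge\ln d$.

**The term $\sqrt d/\alpha$.** Compare $P_0$ with the uniform law on $N=\lfloor d/(8\bar\alpha^2)\rfloor$ independent draws from $P_0$. The latter is vulnerable by (a). The two batches can be coupled to agree unless an index repeats, which has probability at most $n^2/(2N)$. Hence $n^2>N$ is necessary.

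**The term $d/\alpha^4$.** Suppose $n\le d/(64\bar\alpha^4)$ and put $\theta=2\bar\alpha/\sqrt d$. Draw $u\in\{\pm1\}^d$ uniformly. For each sample, draw a uniform sign $b$ and then independent signs $s_k$ with means $b\theta u_k$. Hoeffding's inequality gives $U(\epsilon u)\le1/2+d^{-2}$. With $u'$ an independent copy of $u$, the $\chi^2$ divergence of the batch law from $P_0^n$ satisfies
$$1+\chi^2\le\mathbb E\cosh^n(\theta^2u\cdot u')\le\mathbb Ee^{n\theta^4(u\cdot u')^2/2}\le(1-n\theta^4d)^{-1/2}\le\sqrt{4/3}.$$
So the total variation distance is below $1/2$.

**Moment matching.** Let $J=\lceil\ln^2d\rceil$. Write $[x]$ for a point mass, and $\equiv$ for equality of integrals of all polynomials of degree at most $J$. Such polynomials satisfy the Markov brothers' inequality $\max|P'|\le2J^2\max|P|$ on $[0,1]$. By the Hahn–Banach and Carathéodory theorems, for each $0\le t\le1/2$ there are finitely supported signed measures $\nu_1,\nu_2$ on $[0,1]$ with
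$$[t]-[0]\equiv\nu_1,\qquad\|\nu_1\|\le2J^2t, \tag{11}$$
$$[0]\equiv2[t]-[2t]+\nu_2,\qquad\|\nu_2\|\le4J^4t^2. \tag{12}$$
Here $\|\nu\|$ is the total absolute mass.

**The term $\beta d/\alpha^2$.** Take $t=\beta/(200J^2)$ and $n\le td/(40\bar\alpha^2)$. By (11), $\Pi_0=[0]+\nu_1^+$ and $\Pi_1=[t]+\nu_1^-$ satisfy $\Pi_0\equiv\Pi_1$.

From either measure $\Pi$, build a random measure on sign vectors. A mass $c$ at $x>0$ creates $\mathrm{Poisson}(4nc/x)$ independent uniform atoms, each of weight $x$. A mass $c$ at $0$ contributes $4nc$ times the uniform law. Normalize, and put $v=s/(\bar\alpha\sqrt d)$ as before.

The part coming from $\nu_1^\pm$ has weight at most $2n\beta$ with probability at least $0.98$. Under $\Pi_0$ this gives $F(\alpha\epsilon)\le\beta/2+d^{-2}\le\beta$, so that prior is robust. Under $\Pi_1$, the mass $[t]$ creates between $3n/t$ and $5n/t$ atoms with probability $1-o(1)$. They then carry at least $3/5$ of the weight, and by (a) one perturbation fools all of them with probability $1-o(1)$. So that prior is vulnerable.

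Now observe a Poisson process with the unnormalized measure as its intensity. With probability $1-o(1)$ it has at least $n$ points, from which an i.i.d. batch can be drawn. Count each draw from the uniform part as a new atom. The numbers of atoms seen exactly $q+1$ times, for $q\ge0$, are independent Poisson variables with means
$$4n\int\frac{e^{-x}x^q}{(q+1)!}\,d\Pi(x).$$
The atoms themselves are independent and uniform under both priors. Expanding $e^{-x}$ shows that the absolute differences of these means sum to at most $12n\sum_{i>J}2^i/i!=o(1)$. So the batch laws are within distance $o(1)$.

**The term $\rho d/\alpha^2$.** We may assume $\rho\ge\sqrt{2/d}$, since otherwise this term is $O(\sqrt d/\alpha)$. Put
$$\sigma=\frac1{\alpha\ln^2d},\qquad B=\frac{\rho\sigma}2,\qquad G=e^{\sqrt{\ln d}},\qquad d'=\lfloor d/2\rfloor,\qquad\theta_0=\frac{4n}{d'}.$$
Let $B_i=BG^{i-r}$ for $0\le i\le r$, where $r\ge0$ is the least integer making $B_0\le\sigma^2$. Then $r\le\lceil\sqrt{\ln d}\rceil$ and $B_0\ge\min\{B,\sigma^2/G\}$. Set $\Lambda=36J^4$ and $\Gamma=12(r+1)G\Lambda^{r+1}=d^{o(1)}$. We rule out
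$$\theta_0\le\frac{\sigma B}{\Gamma G}, \tag{13}$$
which corresponds to the threshold $n=\rho d^{1-o(1)}/\alpha^2$. Note that (13) implies $\theta_0\le B_0/\Gamma$.

The coordinates of $v$ will be independent. The last $d-d'$ are uniform on $\pm\sigma/\sqrt{d-d'}$. Each of the first $d'$ has a nonnegative parameter vector $\lambda$, indexed by $c\in\{\pm B_0,\dots,\pm B_r\}$. That coordinate equals $\theta_0/n+c$ with probability $\lambda_c/n$, and equals $\theta_0/n$ otherwise. Its mean is $\theta(\lambda)/n$ and its variance is at most $e(\lambda)/n$, where
$$\theta(\lambda)=\theta_0+\sum_cc\lambda_c,\qquad e(\lambda)=\sum_cc^2\lambda_c.$$
Every such vector satisfies $\|v\|_\infty\le\rho\sigma\le\rho\|v\|$.

We build two measures on $\lambda$ by cancelling the mean with successively larger jumps. Start with $\Pi_0=0$, $\Pi_1=[0]$ and a *pending* measure $[0]$. At step $i=0,\dots,r$, treat each pending point $\lambda$, in proportion to its mass, as follows. Choose $c=\pm B_i$ with sign opposite to $\theta(\lambda)$, let $t=|\theta(\lambda)|/B_i$, and apply (12) along the segment $\lambda+[0,1]\mathbf e_c$.

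- Add $2[\lambda+t\mathbf e_c]$, which has $\theta=0$, to $\Pi_0$.
- Add $[\lambda+2t\mathbf e_c]$ and the negative part of $\nu_2$ to $\Pi_1$.
- Make the positive part of $\nu_2$ pending for the next step.

Each step preserves $\Pi_1\equiv\Pi_0+\text{pending}$. After step $r$, add the pending measure to $\Pi_0$, so that $\Pi_0\equiv\Pi_1$.

At step $0$ we have $t=\theta_0/B_0\le1/2$. Points pending after step $i$ have $|\theta|\le3B_i$ and $e\le2B_i^2$, so all later steps have $t\le3/G\le1/2$. By induction and (12), the mass pending after step $i$ is at most $\Lambda^{i+1}\theta_0^2/B_i^2$. Points added to $\Pi_0$ have $e=\theta_0B_0$ at step $0$, and $e\le5GB_{i-1}^2$ at step $i\ge1$. Summing over steps and using (13),
$$2\le\|\Pi_0\|\le2+\frac{\Gamma\theta_0^2}{B_0^2}\le3,\qquad\int|\theta|\,d\Pi_0\le\frac{\Gamma\theta_0^2}B\le\sigma\theta_0,\qquad\int e\,d\Pi_0\le2\theta_0B_0+\Gamma\theta_0^2\le3\sigma^2\theta_0.$$
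The two measures have equal mass. Normalize them and draw the $d'$ parameters independently. Every parameter has $\sum_c\lambda_c\le r+1\le n$, so the coordinate laws are well defined.

Under $\Pi_1$, at least $d'/4$ coordinates have $\lambda=0$ with probability $1-o(1)$. Their indicator vector $u$ has $v\cdot u\ge1$ surely, so this prior is vulnerable.

Under $\Pi_0$, Markov's inequality gives $\sum_k|\mathbb Ev_k|\le80\sigma$ and $\sum_k\operatorname{Var}v_k\le241\sigma^2$ with probability at least $0.9$. As $|v_k|\le\sigma$, Bernstein's inequality then gives $\mathbb P(v\cdot u\ge\sigma\ln^2d)\le1/d$ for every $u\in[-1,1]^d$. Thus $F(\alpha\epsilon)\le\beta$, and this prior is robust.

Finally, the law of the $n$ jumps observed in one coordinate is
$$\Big([0]+\sum_c\frac{\lambda_c}n([c]-[0])\Big)^{\otimes n}.$$
Its homogeneous part of degree $q$ in $\lambda$ has absolute mass at most $(2r+2)^q/q!$. The parts of degree at most $J$ have the same average under both priors. Summing over coordinates, the batch laws are within distance $d\sum_{q>J}(2r+2)^q/q!=o(1)$.

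Each of the four terms is thus necessary up to a factor $d^{o(1)}$, which proves (c). ∎
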